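# AdaJD: Parameter-Free Stochastic Minimax Optimization at the Optimal Rate, with and without the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced minimax algorithms depend on several unknown problem constants, and the guarantees of their adaptive versions are much weaker than the tuned ones. We show that adaptivity costs only an absolute constant once the sample budget $T$ exceeds a dimension-free threshold. Our algorithm, Adaptive Joint Descent (AdaJD), receives only $T$ and a starting point. On non-convex-Polyak-Łojasiewicz (NC-PL) objectives with a uniformly continuous Hessian, it attains $\mathbb E\|\nabla f\|\le C(L\Delta\sigma/T)^{1/3}$. This is the optimal rate of tuned non-convex *minimization*. The condition number $\kappa$ does not appear, although the inner problem may be non-concave and have many maximizers. The same bound holds for non-convex-strongly-concave (NC-SC) objectives with no Hessian assumption. On general NC-PL objectives the bound is $\sqrt\kappa$ times larger, and we prove that no randomized algorithm, even a tuned one, can avoid this factor.

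## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y),$$

where $f$ is smooth, non-convex in $x$, and accessible through stochastic gradients. Write $z=(x,y)$ and $\Phi(x)=\max_y f(x,y)$. The goal is a point at which both partial gradients of $f$ are small.

Variance reduction (VR) reaches gradient norm $\epsilon$ with $O(\epsilon^{-3})$ samples, provided that two learning rates and the momentum parameters are chosen correctly. AdaFM (Anonymous) removes this tuning. Up to an arbitrarily small loss in the exponents, its stated rates are $\kappa^{4.5}T^{-1/3}$ for NC-SC objectives and $\kappa^5T^{-1/3}$ for NC-PL objectives. These bounds do not tell us how much of the dependence on $\kappa$ is due to adaptivity, to non-concavity, or to the maximizing player itself. We therefore ask:

*What is the best rate that a parameter-free VR algorithm can achieve, as a function of all the problem constants?*

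The table gives the factor of $\kappa$ that multiplies $T^{-1/3}$.

| Class | AdaFM | Earlier tuned methods | AdaJD | Lower bound |
|---|---|---|---|---|
| NC-SC | $\kappa^{4.5}$ | $\sqrt\kappa$ | $1$ | $1$ |
| NC-PL, uniformly continuous Hessian | $\kappa^5$ | $\sqrt\kappa$ | $1$ | $1$ |
| NC-PL | $\kappa^5$ | $\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |

Our contributions are the following.

- We give one algorithm that is optimal on all three classes, jointly in $L,\mu,\sigma,\Delta$ and $T$, with no logarithmic loss. It knows neither the constants nor the class.
- We show that non-concavity costs nothing in the leading term when the Hessian is uniformly continuous. The update uses no time-scale separation: both variables *descend*, with a common step size.
- We show that the Hessian assumption cannot be dropped. General NC-PL problems require $\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ samples, a factor $\kappa^{3/2}$ more than NC-SC problems.

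## 2 Related Work

**Stochastic Minimax Optimization.** Gradient descent ascent is usually run with two time scales (Lin et al., 2020). Proximal smoothing improves its dependence on $\kappa$ (J. Zhang et al., 2020; Yang et al., 2022), and our proximal mode adapts that analysis. Gradient-norm penalties appear in consensus optimization (Mescheder et al., 2017), and Ma et al. (2026) recast NC-SC problems as joint minimization. Our look-ahead step resembles sharpness-aware minimization (Foret et al., 2021). Pan & Li (2026) separate NC-PL from NC-SC problems for deterministic methods.

**VR Techniques.** SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) attain the $\epsilon^{-3}$ rate in minimization, which Arjevani et al. (2023) proved optimal. For NC-SC problems, Luo et al. (2020) obtained $O(\kappa^3\epsilon^{-3})$, and H. Zhang et al. (2026) obtained $O(\kappa^{3/2}\epsilon^{-3})$ for our criterion. The bound of Khan & Xu (2026) has the same dependence on the PL constant. S. Zhang et al. (2026) prove an $\Omega(\kappa^{3/2}\epsilon^{-3})$ bound for zero-respecting algorithms and the different criterion $\|\nabla\Phi\|\le\epsilon$; see also Song & Xu (2026). We reuse their quadratic lifting, but their strongly concave instances are easy for our criterion.

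**Parameter-Free Algorithms.** TiAda (Li et al., 2023) and AdaSGDA (Zhai et al., 2026) adapt the two learning rates. AdaFM and AdaVRSGDA (2026) add VR and reach $\epsilon^{-3}$ up to small polynomial or logarithmic factors. In minimization, grid search matches tuning up to logarithms (Attia & Koren, 2024; Khaled & Jin, 2024). We avoid these logarithms by letting all grid points share their progress.

## 3 The Proposed Algorithm

The main idea is to minimize $U=f+\frac\gamma2\|\nabla_yf\|^2$ over both variables. Under the PL condition, $U\ge\Phi$ whenever $\gamma\ge1/\mu$. When $\nabla_yf$ is small and the Hessian is continuous,

$$\nabla U(z)=\nabla f(z)+\nabla^2f(z)\,(0,\gamma\nabla_yf(z))\approx\nabla f\big(x,\;y+\gamma\nabla_yf(z)\big).$$

Thus descent on $U$ travels a distance $O(\Delta/\epsilon)$ before the look-ahead point on the right becomes $\epsilon$-stationary for $f$. The leading cost of VR is proportional to this distance, which does not involve $\kappa$.

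The factor $\gamma$ appears to amplify the noise. However, the error of a STORM estimator changes slowly. We place the estimator itself inside the penalty, so that only the changes of its error are amplified.

**Configurations.** One oracle call draws a fresh sample $\xi$ and evaluates $g(\cdot;\xi)$ at up to two points. Put $m=\lceil T^{1/200}\rceil$ and $B=\lfloor T/(4m^2)\rfloor$. A *configuration* consists of a mode (explicit, implicit or proximal), guesses $L\ge\mu$ and $\sigma$, and a target accuracy $\eta$. All four numbers are powers of two in $[1/T,T]$. They determine

$$\gamma=\frac6\mu,\quad s=\frac\eta m,\quad \beta=\frac{Ls}\sigma,\quad n=\Big\lceil\frac{\sigma^2}{\eta^2}\Big\rceil,\quad b=\lceil\beta n\rceil,\quad K=\Big\lfloor\frac B{8b}\Big\rfloor,\quad \pi=Ks\eta .$$

We call $\pi$ the *promised decrease*. We keep only the configurations with $\beta\le1$, $K\ge1$ and $n+2K(b+m^3+m)\le B$.

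**Estimators.** Let $\bar g$ denote an average over a fresh batch. We use

$$v_{t+1}=\bar g(z_{t+1})+(1-\beta)\big(v_t-\bar g(z_t)\big)\qquad\text{(batch size }b), \tag{1}$$

$$\tilde g_t(u)=v_t+\bar g(z_t+u)-\bar g(z_t)\qquad\text{(batch size }m). \tag{2}$$

With $e_t=v_t-\nabla f(z_t)$, equation (2) is an unbiased gradient estimator for $h_t(u)=f(z_t+u)+\langle e_t,u\rangle$.

**Look-ahead.** The three modes use the displacements

- explicit: $u_t=(0,\gamma v_t^y)$;
- implicit: $u_t$ maximizes $h_t(u)+\|u\|^2/(2\gamma)$ over $u=(0,u^y)$;
- proximal: $u_t$ minimizes $h_t(u)+L\|u\|^2$ over $u=(u^x,0)$.

In the explicit mode, set $\hat u_t=u_t$. In the other modes, $\hat u_t$ is the result of $m^2$ stochastic ascent or descent steps of size $1/m$ from $0$, using (2).

Let $S=\operatorname{diag}(\alpha I,I)$. In the first two modes, $\alpha=1$ and $\Sigma=I$. In the proximal mode, $\alpha=\frac1{16}\sqrt{\mu/L}$ and $\Sigma=\operatorname{diag}(I,-I)$.

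> **Algorithm 1** One run of a configuration from $z_0$.
>
> 1. Let $v_0$ be the average of $n$ stochastic gradients at $z_0$.
> 2. For $t=0,\dots,2K-1$:
>    - In the explicit mode, if $\|v_t^y\|>m^{-1/4}$, return $z_t$ as both candidate and endpoint.
>    - Compute $\hat u_t$ and $\hat g_t=\tilde g_t(\hat u_t)$.
>    - Set $z_{t+1}=z_t-s\,\Sigma S^2\hat g_t/\|S\hat g_t\|$, with $0/0=0$, and apply (1).
> 3. Draw $i$ uniformly from $\{0,\dots,K-1\}$ and $j$ uniformly from $\{K,\dots,2K-1\}$. Return the *candidate* $z_i+\hat u_i$ and the *endpoint* $z_j$.

**Checking progress.** Let $N=\lceil T^{0.9}\rceil$. We estimate a gradient by an average of $N$ samples. We estimate $f(z')-f(z)$ by

$$\frac1N\sum_{i=1}^N\Big\langle g\big(z+\tfrac iN(z'-z);\xi_i\big),\,z'-z\Big\rangle .$$

A *precise estimate* takes $\lceil24\log T\rceil$ independent copies of such an estimate. It returns the copy that is the center of the smallest ball containing more than half of the copies.

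The procedure $\mathrm{Settle}(z)$ repeats the following step at most $m^9$ times. It computes a precise gradient $\hat g$ and returns the current point if $\|\hat g\|\le m^{-2}$. Otherwise it moves to $(x-m^{-4}\hat g^x,\ y+m^{-2}\hat g^y)$. It *fails* if it reaches the iteration limit.

> **Algorithm 2** AdaJD, with input $T$ and $z_{\rm in}$.
>
> 1. Set $z=\mathrm{Settle}(z_{\rm in})$. If this fails, output $z_{\rm in}$.
> 2. Go through the configurations in decreasing order of $\pi$, stopping after $m^2$ trials in total. For each configuration, repeat the following trial until its losses exceed its wins by $\lceil\log T\rceil$.
>    - Run Algorithm 1 from $z$ and store its candidate. Apply Settle to its endpoint to get $z'$.
>    - The trial is a *win* if Settle succeeded, $\|z'-z\|\le T^{0.4}$, and a precise estimate of $f(z)-f(z')$ is at least $\pi/2$. Otherwise it is a *loss*.
>    - After a win, set $z=z'$.
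> 3. Average $N$ fresh gradients at $z_{\rm in}$ and at each candidate. Output the point $\hat z$ whose average has the smallest norm.

A wrong configuration either lowers $\Phi$ at a rate comparable to the one promised by the right configuration, or is soon dropped. This is why the size of the grid does not multiply the cost.

## 4 Theoretical Analysis

**Assumption 1 (Oracle).** For some $L,\sigma>0$ and all $z,z'$, we have $\mathbb E\,g(z;\xi)=\nabla f(z)$ and

$$\mathbb E\|g(z;\xi)-\nabla f(z)\|^2\le\sigma^2,\qquad \mathbb E\|g(z;\xi)-g(z';\xi)\|^2\le L^2\|z-z'\|^2 .$$

**Assumption 2 (Initialization).** $\Phi(x_{\rm in})-\inf\Phi\le\Delta$ and $\|\nabla f(z_{\rm in})\|\le G_{\rm in}$, where $\Delta,G_{\rm in}>0$.

**Remark 1.** Assumption 1 follows from the per-sample smoothness and bounded gradients assumed for AdaFM. It implies that $\nabla f$ is $L$-Lipschitz.

Below, $0<\mu\le L$ and $\kappa=L/\mu$. The constants $C$ and $c$ are absolute. The threshold $T_0$ depends only on the quantities in the assumptions, and not on the dimension or the instance. For $T\ge T_0$, AdaJD makes at most $T$ oracle calls.

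### 4.1 Analysis of the NC-SC Setting

**Assumption 3 (Strong concavity).** Each $f(x,\cdot)$ is $\mu$-strongly concave.

**Theorem 1 (Convergence, NC-SC).** *Under Assumptions 1–3, for all $T\ge T_0$, AdaJD satisfies*

$$\mathbb E\|\nabla f(\hat z)\|\le C\,(L\Delta\sigma/T)^{1/3}.$$

### 4.2 Analysis of the NC-PL Setting

**Assumption 4 (PL condition).** Each $f(x,\cdot)$ attains its maximum, and $\|\nabla_yf(z)\|^2\ge2\mu(\Phi(x)-f(z))$.

**Assumption 5 (Hessian continuity).** $\|\nabla^2f(z)-\nabla^2f(z')\|\le\omega(\|z-z'\|)$ for a nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\to0$.

Assumption 5 concerns only the mean $f$. The algorithm neither knows $\omega$ nor evaluates Hessians.

**Theorem 2 (Convergence, NC-PL).** *Under Assumptions 1, 2 and 4, for all $T\ge T_0$, AdaJD satisfies*

$$\mathbb E\|\nabla f(\hat z)\|\le C\sqrt\kappa\,(L\Delta\sigma/T)^{1/3}.$$

*If Assumption 5 also holds, then for all $T\ge T_0$,*

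$$\mathbb E\|\nabla f(\hat z)\|\le C\,(L\Delta\sigma/T)^{1/3}.$$

**Theorem 3 (Optimality).** *Fix $L,\mu,\sigma,\Delta,G_{\rm in}$ and $\rho>0$, and let $T$ be large enough. Consider any randomized algorithm that knows these numbers, makes at most $T$ calls, and outputs $\hat z$.*

*(a) On some instance satisfying Assumptions 1–5 with $\omega(r)=\rho r$, it has $\mathbb E\|\nabla f(\hat z)\|\ge c\,(L\Delta\sigma/T)^{1/3}$.*

*(b) On some instance satisfying Assumptions 1, 2 and 4, it has $\mathbb E\|\nabla f(\hat z)\|\ge c\sqrt\kappa\,(L\Delta\sigma/T)^{1/3}$.*

Part (a) follows directly from Arjevani et al. (2023). Part (b) needs a new construction. We start from a long, nearly flat valley and cover its approximate stationary points with a hard non-concave problem, while preserving the PL inequality.

**Remark 2.** Let $\Phi_L(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}$. Inequality (4) below gives $\|\nabla\Phi_L(x)\|\le6\sqrt\kappa\|\nabla f(z)\|$. Hence, on NC-SC problems, AdaJD also matches the $\kappa^{3/2}L\Delta\sigma\epsilon^{-3}$ lower bound of S. Zhang et al. (2026) for Moreau-envelope stationarity.

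**Remark 3.** The threshold $T_0$ does depend on $\kappa$. It is very large, and we have not tried to reduce it. The dual variable is unconstrained throughout. The lower bounds are proved under Assumption 1, and not under the stronger assumption that every sample is smooth.

## 5 A Test Function

We report no experiments, but the test function of Li et al. (2023) can be analyzed exactly. Let $f=-\frac12h^2$ with $h=y-ax$. Descent ascent with rates $\eta_x,\eta_y$ multiplies $h$ by $1+a^2\eta_x-\eta_y$, so it converges only if $\eta_x/\eta_y<a^{-2}$. Descending in both variables along the look-ahead gradient multiplies $h$ by $1-(\gamma-1)(a^2\eta_x+\eta_y)$. For $\gamma>1$ and small rates, this converges for every ratio.

## 6 Conclusion

AdaJD attains the optimal leading term for NC-SC and NC-PL problems without knowing any problem constant. The condition number disappears from that term under strong concavity, and also under the PL condition with a uniformly continuous Hessian. It is unavoidable under the PL condition alone. A practical threshold $T_0$ and the treatment of constraints remain open.

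## References

AdaVRSGDA. Adaptive variance-reduced stochastic gradient descent ascent algorithm for nonconvex-PL minimax optimization. arXiv:2612.34249, 2026.

Anonymous. AdaFM: Adaptive variance-reduced algorithm for stochastic minimax optimization. Manuscript under review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199, 2023.

A. Attia, T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.

M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

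C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5, 1989.

D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

A. Khaled, C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.

M. Khan, Y. Xu. A variance reduced framework for (non)smooth nonconvex-nonconcave stochastic minimax problems with extended Kurdyka-Łojasiewicz property. arXiv:2602.20357, 2026.

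X. Li, J. Yang, N. He. TiAda: A time-scale adaptive algorithm for nonconvex minimax optimization. *ICLR*, 2023.

P. K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 93, 1985.

T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. *NeurIPS*, 2020.

B. Ma, N. Xiao, J. Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086, 2026.

L. Mescheder, S. Nowozin, A. Geiger. The numerics of GANs. *NeurIPS*, 2017.

M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

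J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.

J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

Z. Zhai, X. Wang, W. Yan, L. Ding, Y.-J. A. Zhang. Orthogonal updates for the win: Towards accelerated adaptive minimax optimization. arXiv:2611.11387, 2026.

H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747, 2026.

J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

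## A Useful Lemmas

In Appendices A and B, Assumptions 1, 2 and 4 hold; recall that Assumption 3 implies Assumption 4. We take $T$ large. The symbols $O$, $o$ and $\Theta$ refer to $T\to\infty$. They may depend on the quantities in the assumptions, but never on the dimension or the instance.

**Lemma 1** (Nouiehed et al., 2019, Lemma A.5; Karimi et al., 2016, Theorem 2). *The gradient $\nabla\Phi$ is $O(1)$-Lipschitz and equals $\nabla_xf(x,y^*)$ for every maximizer $y^*$. Every $y$ is within $\|\nabla_yf(x,y)\|/\mu$ of a maximizer. Hence $\|\nabla\Phi-\nabla_xf\|\le\kappa\|\nabla_yf\|$.*

**Lemma 2.** *With probability at least $1-T^{-3}$, a precise gradient has error $O(m^{-90})$. With the same probability, a precise estimate of $f(z')-f(z)$ with $\|z'-z\|\le T^{0.4}$ has error $O(m^{-10})$.*

*Proof.* The root mean squared error $\delta$ of one copy is at most $\sigma/\sqrt N$ in the first case. In the second it is at most $\sigma T^{0.4}/\sqrt N+LT^{0.8}/N$. By the inequalities of Chebyshev and Hoeffding, more than half of the copies are within $2\delta$ of the target with the stated probability. The selected ball then has radius at most $4\delta$ and contains such a copy. So the error is at most $6\delta$, as in Hsu & Sabato (2016). □

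We call a precise estimate *accurate* if its bound holds. Define $W=\Phi+(\Phi-f)/m$, so that $W\ge\Phi$.

**Lemma 3.** *Suppose that the estimates used by Settle are accurate. Then Settle never increases $W$, and any point it returns has $\|\nabla f\|\le2m^{-2}$ and $\Phi-f=O(m^{-4})$. If initially $W-\inf\Phi\le2\Delta$, it succeeds and moves a distance $O(m^5)$.*

*Proof.* By Lemma 1, $\nabla W$ is $O(1)$-Lipschitz, $\nabla_xW=\nabla_xf+O(\|\nabla_yf\|)$ and $\nabla_yW=-\nabla_yf/m$. Let $p=\|\nabla_xf\|$ and $q=\|\nabla_yf\|$. When a step is taken, $\|\nabla f\|\ge m^{-2}/2$, so the estimate has relative error $O(m^{-88})$. The step changes $W$ by at most

$$-m^{-4}p^2-m^{-3}q^2+O(m^{-4}pq+m^{-8}p^2+m^{-4}q^2)\le-\tfrac12m^{-4}\|\nabla f\|^2\le-\tfrac18m^{-8}.$$

Under the last hypothesis there are therefore $O(m^8)$ steps, and $\sum\|\nabla f\|^2=O(m^4)$ over those steps. The Cauchy–Schwarz inequality bounds the distance. The bound on $\Phi-f$ is the PL inequality. □

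## B Analysis of Theorems 1 and 2

Round $L$ and $\sigma$ up, and $\mu$ down, to powers of two. This preserves the assumptions and changes only $C$. The *right configuration* uses these values and the power of two

$$\eta\in[8,16)\cdot(L\Delta\sigma/T)^{1/3}.$$

Its mode is implicit for Theorem 1, proximal for the first bound of Theorem 2, and explicit for the second. It has $b=\Theta(T^{1/3}/m)$ and $K=\Theta(T^{2/3}/m)$, so it is one of the configurations kept. Moreover,

$$\pi=(1+o(1))\frac{T\eta^3}{32m^2L\sigma}\ge\frac{15\Delta}{m^2},\qquad \pi=\Theta(m^{-2}),\qquad Ks=O(T^{1/3}).$$

In all three cases it suffices to prove $\mathbb E\|\nabla f(\hat z)\|\le C\eta/\alpha$.

### B.1 Intermediate Lemmas

We analyze one run of the right configuration. If the run stops early, we continue its recursion to time $2K$ for the analysis. Let $\mathbb E_t$ condition on the history up to $v_t$, and put $G_t=\nabla f(z_t+u_t)+e_t$.

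**Lemma 4.** *We have $\mathbb E\|e_t\|^2\le4\eta^2$ and*

$$\mathbb E_t\|e_{t+1}-e_t\|^2\le\beta^2\|e_t\|^2+\frac{4L^2s^2}b,\qquad \mathbb E_t\big[\|\hat u_t-u_t\|+\|\hat g_t-G_t\|\big]=O(m^{-1/2})\|u_t\| .$$

*Proof.* Steps have length at most $s$. By (1), $e_{t+1}=(1-\beta)e_t+\zeta_t$, where $\mathbb E_t\zeta_t=0$ and

$$\mathbb E_t\|\zeta_t\|^2\le\frac{2\beta^2\sigma^2+2L^2s^2}b=\frac{4L^2s^2}b\le4\beta\eta^2 .$$

Since $\mathbb E\|e_0\|^2\le\eta^2$, the first two claims follow.

The estimator $\tilde g_t(u)$ has variance at most $L^2\|u\|^2/m$. The implicit and proximal subproblems are $3L$-smooth, with modulus of strong concavity or convexity at least $5\mu/6$. The mean squared distance $d_j$ from the $j$-th inner iterate to $u_t$ thus satisfies

$$d_{j+1}\le\Big(1-\frac\mu{2m}\Big)d_j+\frac{2L^2}{m^3}\|u_t\|^2,\qquad d_0=\|u_t\|^2 .$$

Hence $d_{m^2}=O(1/m)\|u_t\|^2$. Smoothness and the variance bound then give the estimate for $\hat g_t$ in all three modes. □

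Given $(z,e)$, put $v=\nabla f(z)+e$, let $u$ be the corresponding exact look-ahead, and put $G=\nabla f(z+u)+e$. Define $d(z)=\min_{x'}\{f(x',y)+L\|x'-x\|^2\}$ and

$$U(z,e)=\begin{cases} f(z)+\frac\gamma2\|v^y\|^2&\text{(explicit)},\\ f(z+u)+\langle e,u\rangle+\frac1{2\gamma}\|u\|^2&\text{(implicit)},\\ 2\Phi_L(x)-d(z)&\text{(proximal)}.\end{cases}$$

Let $r=m^{-1/4}$. Call $(z,e)$ *regular* if $\|e\|\le r$ and, in the explicit mode, also $\|v^y\|\le r$.

**Lemma 5.** *At every pair, $U\ge\inf\Phi-O(\|e\|^2)$ and $|U-\Phi(x)|=O(\|\nabla f(z)\|^2+\|e\|^2)$. At a regular pair:*

*(a) $\|u\|=O(\|G\|)$ and $\|G\|=O(\|v\|)$;*

*(b) $\|S(\Sigma\nabla_zU-G)\|\le\frac14\|SG\|+3\|e\|$;*

*(c) whenever $\|z'-z\|\le s$,*

$$U(z',e')\le U(z,e)+\langle\nabla_zU,z'-z\rangle+\tfrac s4\|SG\|+O\big(\|G\|\|e'-e\|+s^2+\|e'-e\|^2\big).$$

*Proof.* In each mode $\|u\|=O(\|v\|)$, which gives $\|G\|=O(\|v\|)$.

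*Explicit mode.* The PL inequality gives $0\le\Phi-f\le(\|v^y\|^2+\|e\|^2)/\mu$. This proves the two global claims, and also

$$U\ge W+\big(\|v^y\|^2-2\|e\|^2\big)/\mu . \tag{3}$$

At a regular pair, Lemma 1 gives a maximizer $y^*$ within $O(r)$ of $y$. The matrix $H=\nabla^2_{yy}f(x,y^*)$ is negative semidefinite. Suppose that it has an eigenvalue $-\lambda<0$. Along a unit eigenvector, the PL inequality reads $\lambda^2t^2\ge\mu\lambda t^2+o(t^2)$ as $t\to0$, so $\lambda\ge\mu$. Every eigenvalue of $I+\gamma H$ is therefore either $1$ or at most $-5$. By Assumption 5,

$$\|G^y-(I+\gamma H)v^y\|\le\gamma\,\omega(O(r))\,\|v^y\|\le\tfrac12\|v^y\| .$$

Hence $\|v^y\|\le2\|G\|$, which proves (a).

Since $\nabla_zU=\nabla f(z)+\nabla^2f(z)u$, we have $\|\nabla_zU-G\|\le\omega(\gamma r)\|u\|+\|e\|$. This proves (b).

Expanding the square in $U$ gives

$$U(z',e')-U(z,e)\le\langle\nabla f(z),z'-z\rangle+\langle u,\nabla f(z')-\nabla f(z)+e'-e\rangle+O(s^2+\|e'-e\|^2).$$

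Replacing $\nabla f(z')-\nabla f(z)$ by $\nabla^2f(z)(z'-z)$ costs at most $\omega(s)s\|u\|\le\frac s4\|G\|$. This proves (c).

*Implicit mode.* Here $U$ is the maximum over $u^y$ of a function that is jointly smooth and $(5\mu/6)$-strongly concave in $u^y$. So $U$ has an $O(1)$-Lipschitz gradient, with $\nabla_zU=G-e$ and $\nabla_eU=u$. Optimality gives $u^y=-\gamma G^y$. These facts prove (a)–(c). Substituting $u^y=y^*-y$ gives $U\ge\Phi-\frac\gamma2\|e\|^2$. Strong concavity gives $U\le f(z)+\|v^y\|^2/\mu$.

*Proximal mode.* We have $f(z)-\|\nabla_xf(z)\|^2/(2L)\le d\le\Phi_L\le\Phi$. Thus $U\ge\inf\Phi$ and $|U-\Phi|\le\Phi-d$, which gives the global claims.

Let $x^\circ$ and $x^*$ attain the minima defining $d$ and $\Phi_L$, and put $g^\circ=\nabla f(x^\circ,y)$. Both minimized functions are $L$-strongly convex. So $d$ and $\Phi_L$ have $O(1)$-Lipschitz gradients, which proves (c). These gradients are $\nabla d=g^\circ$, with $g^\circ_x=2L(x-x^\circ)$, and $\nabla\Phi_L=2L(x-x^*)$. Using $\Phi_L\ge d$,

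$$\tfrac L2\|x^\circ-x^*\|^2\le\Phi(x^\circ)+L\|x^\circ-x\|^2-\Phi_L(x)\le\Phi(x^\circ)-f(x^\circ,y)\le\frac{\|g_y^\circ\|^2}{2\mu}.$$

Together with $\|x^\circ-x\|\le\|\nabla_xf(z)\|/L$, this yields

$$\|\nabla\Phi_L(x)-g_x^\circ\|\le2\sqrt\kappa\,\|g_y^\circ\|,\qquad\|g^\circ\|\le2\|\nabla f(z)\| . \tag{4}$$

Now $\Sigma\nabla_zU-g^\circ=(2(\nabla\Phi_L-g_x^\circ),0)$, so $\|S(\Sigma\nabla_zU-g^\circ)\|\le\frac14\|g_y^\circ\|$. The linear term $\langle e,u\rangle$ moves the minimizer by at most $\|e\|/L$, so $\|G-g^\circ\|\le2\|e\|$. This proves (b). Finally, $u^x=-G^x/(2L)$ proves (a). □

**Lemma 6.** *Suppose that $\|\nabla f(z_0)\|\le2m^{-2}$ and $\Phi(x_0)-\inf\Phi\le2\Delta$. With probability at least $4/5$, either the candidate has $\|\nabla f\|\le C\eta/\alpha$, or the endpoint has $W\le\Phi(x_0)-\pi$.*

*Proof.* Let $\tau$ be the first $t<2K$ at which $(z_t,e_t)$ is not regular, and let $\tau=2K$ if there is none. Write $U_t=U(z_t,e_t)$ and $a_t=\|SG_t\|$. Any two vectors satisfy $\langle p,q/\|q\|\rangle\ge\|p\|-2\|p-q\|$. Applying this to $SG_t$ and $S\hat g_t$, Lemma 5 gives, for $t<\tau$,

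$$U_{t+1}\le U_t-\tfrac s2a_t+sX_t+Y_t, \tag{5}$$

where the nonnegative error terms are

$$X_t=2\|\hat g_t-G_t\|+L\|\hat u_t-u_t\|+O\big(a_t\|e_{t+1}-e_t\|/s\big),$$

$$Y_t=3s\|e_t\|+O\big(s^2+\|e_{t+1}-e_t\|^2\big).$$

Set $a_t=X_t=0$ for $t\ge\tau$. By Lemma 4, $\mathbb E_tX_t=O(m^{-1/4})a_t$ and $\mathbb E\sum_{t<2K}Y_t\le13\pi$. Lemma 5(a) and the bound on the step length give $a_t=O(T)$. Consequently,

$$\mathbb E\sum_{t<2K}\frac{X_t}{K\eta+a_0+\dots+a_t}=O(m^{-1/4}\log T)=o(1).$$

Also $K\eta^2/r^2=o(1)$ and $\eta^2=o(\pi)$. By Markov's inequality, the following therefore hold together with probability at least $0.98$:

- $\sum_{t<2K}Y_t\le1300\pi$;
- $\sum_{i<t}X_i\le\frac14(K\eta+\sum_{i<t}a_i)$ for all $t\le2K$;
- $\|e_t\|\le r/2$ for all $t\le2K$;
- $U_0\le\Phi(x_0)+\pi$.

On this event, summing (5) gives

$$U_t+\frac s4\sum_{i<t}a_i\le\Phi(x_0)+1302\pi\qquad(t\le\tau). \tag{6}$$

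**Case 1:** $\tau<2K$. Then the mode is explicit, $\|v_\tau^y\|>r$, and the endpoint is $z_\tau$. By (3) and (6),

$$W(z_\tau)\le\Phi(x_0)+1302\pi-r^2/(2\mu)\le\Phi(x_0)-\pi .$$

**Case 2:** $\tau=2K$ and $\sum_{t<K}a_t\le6000K\eta$. We have $\|\nabla f(z_t+\hat u_t)\|\le a_t/\alpha+Y_t/(3s)+X_t$. The average of the right side over $t<K$ is at most an absolute constant times $\eta/\alpha$. The first alternative holds with probability at least $0.9$ over $i$.

**Case 3:** $\tau=2K$ and $\sum_{t<K}a_t>6000K\eta$. By (6), $U_j\le\Phi(x_0)-198\pi$. Applying (6) at $t=2K$ with the lower bound on $U$ shows that the average of $a_t$ is $O(1/(Ks))=O(m^2\eta)$. The average of $\|e_t\|\le Y_t/(3s)$ is $O(\eta)$. So $a_j+\|e_j\|\le m^3\eta$ with probability $1-o(1)$ over $j$. Lemma 5 then gives $\|\nabla f(z_j)\|=O(m^3\eta)$ and

$$W(z_j)\le U_j+O(m^6\eta^2)\le\Phi(x_0)-\pi .$$

Since $0.98\cdot0.9>4/5$, the lemma follows. □

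### B.2 Proof of Theorems 1 and 2

The runs use at most $m^2B\le T/4$ calls. All other steps use $O(m^{11}N\log T)=o(T)$ calls. By Lemma 2, all precise estimates are accurate with probability at least $1-1/T$.

Suppose that they are. By Lemma 3, the first call to Settle succeeds and leaves $\Phi-\inf\Phi\le\Delta+o(1)$. Every current point is an output of Settle, so $\Phi-f=O(m^{-4})$ there.

Every configuration up to and including the right one promises at least $\pi$. Each of their wins thus lowers $\Phi$ by at least $\pi/2-O(m^{-4})\ge5\Delta/m^2$. Together they win at most $m^2/4$ times. There are $O(\log^4T)$ configurations, so they use at most $m^2/2+O(\log^5T)<m^2$ trials. Hence the right configuration is reached, and it is used until its losses exceed its wins by $\lceil\log T\rceil$.

Call a candidate *good* if it satisfies the bound in Lemma 6. Call a trial of the right configuration *bad* if it is a loss and its candidate is not good. While all earlier estimates are accurate, Lemma 6 applies to each such trial. Its second alternative implies a win when the new estimates are accurate, by Lemmas 2 and 3 and the bound $2Ks+O(m^5)\le T^{0.4}$. So each trial is bad with conditional probability at most $1/4$.

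Let $Z$ count the bad trials minus the other trials of the right configuration. Then $3^Z$, stopped after the first trial with an inaccurate estimate, is a supermartingale. It follows that $Z$ reaches $\lceil\log T\rceil$ before this stopping time with probability at most $1/T$. If all estimates are accurate and no candidate is good, then $Z$ equals losses minus wins and does reach that level. A good candidate is therefore stored with probability at least $1-2/T$.

The largest estimation error in the final selection has expectation at most $\sigma\sqrt{(m^2+1)/N}$. Since $z_{\rm in}$ takes part in the selection,

$$\mathbb E\|\nabla f(\hat z)\|\le\frac{C\eta}\alpha+\frac{2G_{\rm in}}T+2\sigma\sqrt{\frac{m^2+1}N}=(C+o(1))\frac\eta\alpha .\qquad\square$$

## C Analysis of Theorem 3

Apart from the problem constants, notation in this appendix is local, and implied constants are absolute. A map is *tame* if it is $C^1$ and its norm, the norm of its derivative, and the Lipschitz constant of its derivative are bounded by absolute constants.

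### C.1 Intermediate Lemmas

**Lemma 7** (Arjevani et al., 2023, Section 4; the Hessian bound is from Carmon et al., 2020). *There is an absolute constant $a_0$ with the following property. For each integer $J\ge4$ and $p\in(0,1)$, there is a random function $F_0$, in some finite dimension, with an unbiased gradient oracle such that:*

- *$F_0(0)-\inf F_0\le a_0J$, and $\nabla F_0$ and $\nabla^2F_0$ are $a_0$-Lipschitz;*
- *the oracle satisfies Assumption 1 with $\sigma=L=a_0/\sqrt p$;*
- *for any randomized algorithm, with probability at least $1/2$, every point queried in the first $J/(4p)$ calls has $\|\nabla F_0\|\ge1/2$.*

Next we build a map whose approximate fixed points lie at the end of a long path, following the ideas of Lin & Sternfeld (1985) and Hirsch et al. (1989).

Let $o_1,\dots,o_Q\in\mathbb R^D$ be orthonormal and let $o_0=0$. For $0\le j<Q$, let $E_j$ be the segment $[o_j,o_{j+1}]$. Put $\rho_j(w)=\operatorname{dist}(w,E_j)$ and $\rho_*=\min_j\rho_j$. Call $w$ *late* if $\rho_j(w)\le0.3$ for some $j\ge Q-6$.

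**Lemma 8.** *There are tame maps $\mathcal T:\mathbb R^D\to\mathbb R^D$, $A_k:\mathbb R^D\to[-2,2]$ and $B_k:\mathbb R^D\to[0,1]$, for $1\le k\le12$, that vanish for $\|w\|\ge3/2$ and satisfy*

$$\mathcal T=\sum_kB_k\nabla A_k,\qquad\|w-\mathcal T(w)\|\ge\tfrac1{20}\ \text{ unless $w$ is late}.$$

*Proof.* Non-adjacent segments are at distance more than $0.7$. So at most two segments, which are adjacent, lie within $0.35$ of any point. Each $\rho_j^2$ has a $2$-Lipschitz gradient.

Let $\psi_l$ be a smooth step that decreases from $1$ to $0$ on $[l/20,(l+1)/20]$. Define

$$\chi_l=1-\prod_j\big(1-\psi_l(\rho_j)\big),\qquad \iota=\frac{\sum_jj\,\psi_5(\rho_j)}{\sum_j\psi_5(\rho_j)}\quad\text{on }\{\rho_*<1/4\}.$$

Then $\chi_l=1$ where $\rho_*\le l/20$, and $\chi_l=0$ where $\rho_*\ge(l+1)/20$. If $E_j$ is a nearest segment, then $|\iota-j|\le1$.

Take a smooth $\varphi\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\varphi(t-i)=1$. The curve $\Gamma(t)=\sum_{i=1}^Q\varphi(t-i)o_i$ is zero for $t\le0$ and lies on $E_i$ for $t\in[i,i+1]$. Set

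$$\mathcal T=\chi_2\,\Gamma(\iota+8\chi_1-4).$$

Suppose that $w$ is not late and that $E_j$ is nearest to it. There are four cases.

- If $\rho_*\le1/20$, then $\mathcal T=\Gamma(\iota+4)$ lies on a segment not adjacent to $E_j$.
- If $1/20\le\rho_*\le2/20$, then $\mathcal T$ lies on the path.
- If $2/20\le\rho_*\le3/20$, then $\mathcal T=\chi_2\Gamma(\iota-4)$. This is zero if $j=0$. Otherwise it is orthogonal to $E_j$, and so at distance more than $0.7$ from it.
- If $\rho_*\ge3/20$, then $\mathcal T=0$ lies on the path.

In each case $\|w-\mathcal T(w)\|\ge1/20$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-5,5]$ and zero outside $(-6,6)$. With sums over $1\le i\le Q$ such that $i\equiv k \pmod{12}$, set

$$B_k=\sum_i\langle o_i,\mathcal T\rangle,\qquad A_k=\chi_3\sum_i\zeta(\iota-i)\langle o_i,w\rangle .$$

If $\langle o_i,\mathcal T(w)\rangle\ne0$, then $\rho_*<3/20$ and $|\iota-i|<5$, so $A_k=\langle o_i,\cdot\rangle$ near $w$. This proves the identity. All the maps are tame because boundedly many terms are active near each point, and $\iota$ has a bounded, locally Lipschitz gradient with absolute constants. □

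The next lemma turns $w-\mathcal T(w)$ into part of a gradient. The use of many copies with shifted regularization weights is due to Bernasconi & Castiglioni (2026); see also Bernasconi et al. (2026). We need an unconstrained version whose constants do not depend on the dimension.

**Lemma 9.** *There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ with the following property. For every $N$ there is a random function $P(a,b)$, tame with bound $C_0$, such that the following holds for*

$$\mathcal G(a,b)=\tfrac12\|a\|^2-\tfrac12\|b\|^2+P(a,b).$$

*For any randomized algorithm that makes $N$ queries to $(P,\nabla P)$, with probability at least $3/4$ every query has $\|\nabla\mathcal G\|\ge c_0$.*

*Proof.* Use Lemma 8 with $Q=7N+7$ and a uniformly random orthonormal family.

*Step 1: one cell.* Let $\chi(u)\in[0,1]$ be tame, equal to $1$ for $\|u\|\le1$ and to $0$ for $\|u\|\ge2$. Let $\nu(u)$ be tame and equal to $\|u\|^2/2$ for $\|u\|\le3$. For $\theta\in[0,1]$ and $M\in\mathbb R$, define

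$$\mathcal C(\theta,M;u,w)=\langle u,w\rangle-\theta\chi(u)\langle u,\mathcal T(w)\rangle+M\nu(u).$$

Suppose that $\|\nabla_{u,w}\mathcal C\|\le\delta\le1/100$ and that $w$ is not late. If $\theta=0$, $\|u\|\ge2$ or $\|w\|\ge2$, then $\nabla_w\mathcal C=u$ and so $\|u\|\le\delta$. In particular $\|u\|<2$ always holds, and

$$\nabla_u\mathcal C=w-\theta\nabla_u\big[\chi(u)\langle u,\mathcal T(w)\rangle\big]+Mu .$$

If $\|w\|<2$, this gives $|M|\|u\|=O(1)$. If $\theta=1$ and $\|u\|<1$, it gives $|M|\|u\|\ge1/20-\delta$. We conclude:

1. $\|u\|\le\delta$ if $\theta=0$;
2. $\|u\|\le\delta+O(1/(1+|M|))$ in all cases;
3. $\|u\|\ge1/25$ if $\theta=1$ and $|M|\le1$.

*Step 2: assembling the cells.* Let $n$ be a large integer. Let $q\mapsto\bar q$ be tame, equal to the identity on $[-3,3]$, with derivative $\bar q'\in[0,1]$. Let $\vartheta$ be a smooth step that increases from $0$ to $1$ on $[0,1]$. The variables are $w\in\mathbb R^D$, $q\in\mathbb R^{12}$, and one pair in $\mathbb R^D\times\mathbb R^D$ for each cell. Put $\theta_k^\pm=\vartheta(\pm n^{1/4}(q_k-B_k(w)))$ and

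$$\mathcal G=\tfrac12\|w\|^2+\sum_k\big(\tfrac12q_k^2-\bar q_kA_k(w)\big)+\frac1{\sqrt n}\sum_{k,\pm}\sum_{|i|\le3n}\mathcal C\big(\theta_k^\pm,\pm(n\bar q_k-i);u_{k,i}^\pm,w_{k,i}^\pm\big).$$

Suppose that $\|\nabla\mathcal G\|\le n^{-2}$ and that neither $w$ nor any $w_{k,i}^\pm$ is late. Step 1 applies with $\delta=n^{-3/2}$, and conclusion 2 gives $\sum\|u_{k,i}^\pm\|=O(\log n)$. Since $|\partial_\theta\mathcal C|=O(\|u\|)$, the derivatives that pass through the $\theta_k^\pm$ total $O(n^{-1/4}\log n)$. With $o(1)$ referring to $n\to\infty$, we obtain

$$\partial_{q_k}\mathcal G=q_k+\bar q_k'\Big(-A_k(w)+\frac{\sqrt n}2\sum_i\big(\|u_{k,i}^+\|^2-\|u_{k,i}^-\|^2\big)\Big)+o(1).$$

Suppose that $q_k\ge B_k(w)+n^{-1/4}$. Then $\theta_k^+=1$ and $\theta_k^-=0$, and the minus cells contribute $o(1)$ by conclusion 1. If $q_k>3$, the derivative is at least $1-o(1)$. If $q_k\le3$, some $i$ has $|nq_k-i|\le1$, and conclusion 3 makes the derivative at least $\sqrt n/1250-2-o(1)$. Both contradict $\|\nabla\mathcal G\|\le n^{-2}$.

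The case $q_k\le B_k(w)-n^{-1/4}$ is excluded in the same way, with the signs reversed. Hence $q_k=B_k(w)+o(1)$ for every $k$, and

$$\nabla_w\mathcal G=w-\sum_kq_k\nabla A_k(w)+o(1)=w-\mathcal T(w)+o(1).$$

This contradicts Lemma 8 once $n$ is a large enough absolute constant. Fix such an $n$. Then $\|\nabla\mathcal G\|>n^{-2}$ unless one of the vectors $w,w_{k,i}^\pm$ is late.

The function $\mathcal G$ is a tame function plus the form $\frac12\|w\|^2+\frac12\|q\|^2+n^{-1/2}\sum\langle u_{k,i}^\pm,w_{k,i}^\pm\rangle$. Replacing each pair $(u,w)$ by $(u+w,u-w)/(\sqrt2\,n^{1/4})$ puts it in the stated form.

*Step 3: late vectors are not found.* Answer the $t$-th query with the formulas of Lemma 8, but with all segments $E_j$, $j>7(t-1)$, deleted. This answer involves only $o_1,\dots,o_{7t}$. The $t$-th query therefore depends only on $o_1,\dots,o_{7(t-1)}$ and on the algorithm's randomness.

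A vector $w$ within $0.3$ of a deleted segment has $\|w\|\le2$ and $\langle o_i,w\rangle\ge0.2$ for some $i>7(t-1)$. Conditionally, each such $o_i$ is uniform on the unit sphere of a subspace of dimension at least $D-Q$. By Chebyshev's inequality, each such event has probability at most $100/(D-Q)$.

There are $O(NQ)$ of these events, so for large $D$ none occurs with probability at least $3/4$. In that case all answers agree with the true ones, and no queried vector is late. □

### C.2 Proof of Theorem 3

Take $z_{\rm in}=0$. We treat the output as the query of one additional call.

**Part (a).** Let $R=\sigma/L$, $p=(a_0\epsilon/\sigma)^2$ and $J=\lfloor\Delta/(a_0\epsilon R)\rfloor$. Put $f=\epsilon RF_0(x/R)-\mu y^2/2$. As $\epsilon\to0$, both $\|\nabla f(0)\|$ and the Lipschitz constant of $\nabla^2f$ tend to zero. All the assumptions therefore hold for small $\epsilon$, and $J/(4p)=\Omega(L\Delta\sigma/\epsilon^3)$. Apply Lemma 7 with $\epsilon$ a small constant multiple of $(L\Delta\sigma/T)^{1/3}$.

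**Part (b).** *The instance.* Let $k\ge1$ and $\tau=64C_0/k$, and let $R$ be large in terms of $k$. Take $F_0$ from Lemma 7 with $p=(a_0\tau/R)^2$, and put $F=\tau RF_0(\cdot/R)$. Its oracle has variance at most $R^2$ and mean-squared smoothness constant $1$. Its gradient is Lipschitz with constant $\sqrt p\le1/(2k^2)$.

Take an independent $P$ from Lemma 9 with $N=2T+2$. We use two tame cutoffs with values in $[0,1]$.

- $\Lambda(y')$ is a smooth function of $\|\nabla F_0(y'/R)\|$. It is $0$ when this norm is at most $1/4$ and $1$ when it is at least $1/3$. It satisfies $\|\nabla\Lambda\|=O(1/R)\le1/k$.
- $\phi(h)$ is $1$ for $\|h\|\le4C_0$ and $0$ for $\|h\|\ge8C_0$, with $\|\nabla\phi\|\le1$.

For $x=(x',a)$, $y=(y',b)$ and $h=y'/k-x'$, define

$$f_0=F(y')-\tfrac12\|h\|^2+\tfrac12\|a\|^2-\tfrac12\|b\|^2,\qquad f=f_0+\Lambda(y')\phi(h)\big(P(a,b)-C_0\big).$$

Only the gradient of $F$ is noisy. The oracle thus has variance at most $R^2$, and its mean-squared smoothness constant is at most an absolute constant $L_0$.

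*The PL condition.* The function $f_0$ is $1/(2k^2)$-strongly concave in $y$, and $f_0-2C_0\le f\le f_0$. The two functions agree outside the closed set

$$\mathcal A=\{\|\nabla F(y')\|\ge16C_0/k,\ \|h\|\le8C_0\}.$$

On $\mathcal A$ we have $\|\nabla_{y'}f_0\|\ge8C_0/k$. So the maximizer of $f_0(x,\cdot)$ lies outside $\mathcal A$, and $f$ and $f_0$ have the same primal function $\Phi$. Outside $\mathcal A$, strong concavity gives $\Phi-f\le k^2\|\nabla_yf\|^2$.

On $\mathcal A$ we have $\|\nabla_{y'}(f-f_0)\|\le4C_0/k$, so $\|\nabla_{y'}f\|\ge\frac12\|\nabla_{y'}f_0\|$. Also $\frac12\|b\|^2\le\|\nabla_bf\|^2+C_0^2$. Therefore

$$\Phi-f\le k^2\|\nabla_{y'}f_0\|^2+\tfrac12\|b\|^2+2C_0\le2k^2\|\nabla_{y'}f_0\|^2+\|\nabla_bf\|^2\le8k^2\|\nabla_yf\|^2 .$$

Thus $f$ satisfies the PL condition with constant $1/(16k^2)$.

*The initial gap.* We have $\Phi(x)\ge F(kx')\ge\inf F$ and $\Phi(0)\le F(0)+k^2\|\nabla F(0)\|^2$. Smoothness gives $\|\nabla F(0)\|^2\le2\sqrt p\,(F(0)-\inf F)$. Hence $\Phi(0)-\inf\Phi\le2a_0J\tau R$.

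*Hardness.* Consider the run in which the oracle answers as if $\Lambda\equiv1$. Given $P$, this run is an algorithm for $F_0$. Given $F_0$ and the samples, it is an algorithm for $P$. Suppose that $T+1\le J/(4p)$. By Lemmas 7 and 9, with probability at least $1/4$, all queries satisfy $\|\nabla F_0(y'/R)\|\ge1/2$ and $\|\nabla\mathcal G(a,b)\|\ge c_0$.

On that event $\Lambda\equiv1$ near every query, so this run coincides with the true one. If $\|h\|\ge4C_0$ at the output, then $\|\nabla_{x'}f\|\ge\|h\|-2C_0\ge1$. Otherwise $\nabla_{a,b}f=\nabla\mathcal G$. Hence $\mathbb E\|\nabla f(\hat z)\|\ge c_0/4$, and some fixed instance attains this bound.

*Scaling.* If $\kappa<16L_0$, part (a) suffices. Otherwise put $\ell=L/L_0$ and $k=\sqrt{\kappa/(16L_0)}$. Use the function $(\epsilon^2/\ell)f(\ell z/\epsilon)$, with

$$R=\frac\sigma\epsilon,\qquad J=\Big\lfloor\frac{\ell\Delta}{2a_0\tau\epsilon\sigma}\Big\rfloor .$$

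It has parameters $L,\mu,\sigma,\Delta$, and its initial gradient tends to zero with $\epsilon$. For small $\epsilon$,

$$\frac J{4p}=\Omega\big(\kappa^{3/2}L\Delta\sigma\epsilon^{-3}\big).$$

This exceeds $T+1$ when $\epsilon$ is a small constant multiple of $\sqrt\kappa\,(L\Delta\sigma/T)^{1/3}$. The rescaled instance has $\mathbb E\|\nabla f(\hat z)\|\ge c_0\epsilon/4$, which proves (b). □
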